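\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{CONTINUITY IN INFORMATION ALGEBRAS: A SHORT PROOF OF THE CORRESPONDENCE BETWEEN THE LABELED AND DOMAIN-FREE FORMS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guan and Li showed that, over a lattice of domains with a top element, labeled and domain-free information algebras correspond to each other on s-compactness. In this paper their theorem, together with its one-way companions for continuity, compactness and s-continuity, is proved directly from the definitions by comparing three nested sets. Their second main result, that the continuous functions between two domain-free s-continuous algebras form an s-continuous algebra, is proved with a single family of step functions. An example shows that, with their definitions, s-continuity need not pass from a labeled algebra to its associated domain-free algebra.
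\end{abstract}

\noindent\emph{Keywords:} domain-free information algebra; labeled information algebra; continuous function; compactness.

\section{Introduction}

Pieces of information can be combined, and they can be focused on a domain of interest. The information algebras of Kohlas \cite{Kohlas} axiomatize these two operations. They come in a labeled form and a domain-free form, and an algebra of either form has an associated algebra of the other. Since a computer handles only finite information, one asks whether approximation by finite pieces survives this passage.

For the labeled compact algebras of Ref.~\cite{Lecture} it need not survive, as Guan and Li \cite{GL} recall. They gave new definitions, in which the lattice of domains has a top element, and proved that the two forms then correspond on s-compactness. They also proved that function spaces of domain-free s-continuous algebras are s-continuous. Kohlas \cite{Foundation} later treated duality and continuous maps for generalised information algebras over quasi-separoids (Sections 7.3, 7.4 and 8.1 there). His axioms are different; the statements and comparisons below refer to Ref.~\cite{GL}.

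The proof of the correspondence in Ref.~\cite{GL} first establishes that the algebra is a complete lattice, that continuity can be expressed through continuous lattices, that focusing preserves directed suprema, and that the local and global way-below relations agree. It also quotes several lemmas from Ref.~\cite{Lecture}. The main work of this paper is to remove these steps. Both strong density axioms say that an element is the supremum of some basis elements below it, and such a statement stays true when more elements below it are added. So it is enough to have \emph{inclusions} between the approximating sets. One direction of the theorem uses an inclusion that always holds, and the other uses an inclusion that follows at once from compactness. For function spaces we verify strong density directly, and do not quote the theorem that function spaces of continuous lattices are continuous.

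The ingredients have the following sources. The bases used in Theorem~\ref{main} are those chosen by Guan and Li, and Lemma~\ref{directed}(2) is theirs, with the same proof. Lemma~\ref{pairs} is part of Kohlas's duality \cite{Kohlas}, and Lemma~\ref{compact} is in Ref.~\cite{Lecture}. Lemma~\ref{sups}, the interpolation argument in Lemma~\ref{directed}, and step functions are standard in the theory of continuous lattices, which goes back to Scott \cite{Scott,Domain}. Everything we use beyond the definitions of the associated algebras is proved here.

Section 2 recalls the two forms. Section 3 deals with domain-free algebras and their function spaces. Section 4, which is independent of Section 3.2, proves the correspondence and answers a question left open in Ref.~\cite{GL}.

\section{Preliminaries}

Throughout, lattices of domains have a top element $\top$, and directed sets are nonempty.

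A \emph{domain-free information algebra} $(\Phi,D)$ is a commutative monoid $(\Phi,\otimes,e)$ with a focusing operation $\phi\mapsto\phi^{\Rightarrow x}$ for each $x$ in the lattice $D$, subject to the following axioms.
\begin{enumerate}
\item Transitivity: $(\phi^{\Rightarrow y})^{\Rightarrow x}=\phi^{\Rightarrow x\wedge y}$.
\item Combination: $(\phi^{\Rightarrow x}\otimes\psi)^{\Rightarrow x}=\phi^{\Rightarrow x}\otimes\psi^{\Rightarrow x}$.
\item Support: each $\phi$ satisfies $\phi^{\Rightarrow x}=\phi$ for some $x$.
\item Idempotency: $\phi\otimes\phi^{\Rightarrow x}=\phi$.
\end{enumerate}
We write $\Phi^x=\{\phi\in\Phi:\phi^{\Rightarrow x}=\phi\}$. Support and transitivity give $\Phi^\top=\Phi$.

A \emph{labeled information algebra} $(\Psi,D)$ is a commutative semigroup with a labeling $d:\Psi\to D$ and marginals $\psi^{\downarrow x}$ for $x\le d(\psi)$. Each set $\Psi_x=d^{-1}(x)$ has a neutral element $e_x$. One requires
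\[
d(\phi\otimes\psi)=d(\phi)\vee d(\psi),\qquad
(\phi\otimes\psi)^{\downarrow d(\phi)}=\phi\otimes\psi^{\downarrow d(\phi)\wedge d(\psi)},
\]
and, for $x\le y\le d(\psi)$,
\[
d(\psi^{\downarrow x})=x,\qquad(\psi^{\downarrow y})^{\downarrow x}=\psi^{\downarrow x},\qquad e_y^{\downarrow x}=e_x,\qquad\psi\otimes\psi^{\downarrow x}=\psi.
\]
For $\psi\in\Psi_x$ these give $\psi^{\downarrow x}=(\psi\otimes e_x)^{\downarrow x}=\psi\otimes e_x=\psi$.

The two forms are linked by the following constructions \cite{Kohlas}. The labeled algebra \emph{associated with} $(\Phi,D)$ consists of the pairs $(\phi,x)$ with $\phi\in\Phi^x$, where
\[
d(\phi,x)=x,\quad(\phi,x)\otimes(\psi,y)=(\phi\otimes\psi,x\vee y),\quad(\phi,x)^{\downarrow y}=(\phi^{\Rightarrow y},y).
\]
The domain-free algebra $(\Psi/\sigma,D)$ \emph{associated with} $(\Psi,D)$ identifies $\phi$ and $\psi$ when $\phi\otimes e_z=\psi\otimes e_z$ for $z=d(\phi)\vee d(\psi)$. Its operations are
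\[
[\phi]\otimes[\psi]=[\phi\otimes\psi],\qquad[\psi]^{\Rightarrow x}=[(\psi\otimes e_{x\vee d(\psi)})^{\downarrow x}].
\]

In both forms $\otimes$ is idempotent, so it is the binary supremum for the order in which $\phi\le\psi$ means $\phi\otimes\psi=\psi$. In a domain-free algebra,
\begin{equation}\label{greatest}
\phi^{\Rightarrow x}\text{ is the greatest element of }\Phi^x\text{ below }\phi.
\end{equation}
Indeed, it lies in $\Phi^x$ by transitivity and below $\phi$ by idempotency. If $a\in\Phi^x$ and $a\le\phi$, then $\phi^{\Rightarrow x}=(a\otimes\phi)^{\Rightarrow x}=a\otimes\phi^{\Rightarrow x}$. In particular, focusing is monotone.

Let $L$ be a sup-semilattice with join $\otimes$ and least element $e$. We write $a\ll\phi$ ($a$ is \emph{way-below} $\phi$) if every directed set having a supremum $\ge\phi$ contains an element $\ge a$. Directly from this definition, $a\ll\phi$ implies $a\le\phi$; $a'\le a\ll\phi\le\phi'$ implies $a'\ll\phi'$; and $\{a:a\ll\phi\}$ contains $e$ and is closed under $\otimes$.

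Finally, if $\phi=\bigvee A$, $A\subseteq B$ and $\phi$ is an upper bound of $B$, then $\phi=\bigvee B$. We call this step \emph{enlarging}.

\section{Domain-free Continuous Information Algebras}

\subsection{Definitions}

The definitions are those of Ref.~\cite{GL}. We collect the part common to both forms in the notion of a basis.

\begin{definition}
Let $L$ be a sup-semilattice with least element $e$. A subset $\Gamma$ containing $e$ and closed under $\otimes$ is a \emph{basis} of $L$ if it satisfies the first two conditions below, and a \emph{compact basis} if it satisfies all three.
\begin{enumerate}
\item Convergency: every directed $X\subseteq\Gamma$ has a supremum in $L$.
\item Density: $\phi=\bigvee\{a\in\Gamma:a\ll\phi\}$ for all $\phi\in L$.
\item Compactness: if $X\subseteq\Gamma$ is directed, $a\in\Gamma$ and $a\le\bigvee X$, then $a\le c$ for some $c\in X$.
\end{enumerate}
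\end{definition}

\begin{definition}
A domain-free algebra $(\Phi,D)$ is \emph{continuous} (resp.\ \emph{compact}) if $\Phi$ has a basis (resp.\ compact basis) $\Gamma$. It is \emph{s-continuous} (resp.\ \emph{s-compact}) if $\Gamma$ can be chosen to satisfy also strong density:
\[
\phi^{\Rightarrow x}=\bigvee\{a\in\Gamma\cap\Phi^x:a\ll\phi\}\qquad(x\in D,\ \phi\in\Phi).
\]
\end{definition}

Strong density is equivalent to its special case
\begin{equation}\tag{S}\label{S}
\phi=\bigvee\{a\in\Gamma\cap\Phi^x:a\ll\phi\}\qquad(x\in D,\ \phi\in\Phi^x).
\end{equation}
To recover the general case, apply \eqref{S} to $\phi^{\Rightarrow x}$ and enlarge, using \eqref{greatest}. For $x=\top$, condition \eqref{S} is density.

\begin{lemma}\label{compact}
If $\Gamma$ is a compact basis, $a\in\Gamma$ and $a\le\phi$, then $a\ll\phi$.
\end{lemma}

\begin{proof}
The set $\{c\in\Gamma:c\ll\phi\}$ is closed under $\otimes$, hence directed, and its supremum is $\phi$. Compactness gives $a\le c\ll\phi$ for some $c$.
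\end{proof}

\subsection{Continuous Functions}

Let $(\Phi,D)$ and $(\Theta,E)$ be domain-free s-continuous algebras. A map $f:\Phi\to\Theta$ is \emph{continuous} if $f(\bigvee X)=\bigvee f(X)$ for all directed $X$; such a map is monotone. The set $[\Phi\to\Theta]_c$ of continuous maps is given the operations
\[
(f\otimes g)(\phi)=f(\phi)\otimes g(\phi),\qquad
f^{\Rightarrow(x,y)}(\phi)=f(\phi^{\Rightarrow x})^{\Rightarrow y}.
\]

\begin{lemma}\label{directed}
If $(\Phi,D)$ is s-continuous, then $\Phi$ is a complete lattice, and for every directed $X\subseteq\Phi$:
\begin{enumerate}
\item $a\ll\bigvee X$ if and only if $a\ll\xi$ for some $\xi\in X$;
\item $(\bigvee X)^{\Rightarrow x}=\bigvee_{\xi\in X}\xi^{\Rightarrow x}$ for all $x\in D$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $Y=\{c\in\Gamma:c\ll\xi\text{ for some }\xi\in X\}$ contains $e$ and is closed under $\otimes$, so it is directed. By density it has the same upper bounds as $X$, so $\bigvee X=\bigvee Y$ exists. An arbitrary subset has the same upper bounds as the directed set of its finite combinations, so $\Phi$ is complete.

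If $a\ll\bigvee Y$, then $a\le c\ll\xi$ for some $c\in Y$ and $\xi\in X$. The converse in (1) is clear. For (2), the left side is a supremum of elements $a\in\Phi^x$ with $a\ll\bigvee X$. Each such $a$ is below some $\xi\in X$, hence below $\xi^{\Rightarrow x}$. The reverse inequality is monotonicity.
\end{proof}

\begin{theorem}\label{functions}
If $(\Phi,D)$ and $(\Theta,E)$ are domain-free s-continuous information algebras, then so is $([\Phi\to\Theta]_c,D\times E)$.
\end{theorem}

\begin{proof}
Write $F=[\Phi\to\Theta]_c$. Since suprema commute with suprema, $F$ is closed under all pointwise suprema. It is therefore a complete lattice whose binary join is $\otimes$ and whose least element is the constant map $e$. By Lemma~\ref{directed}(2), $f^{\Rightarrow(x,y)}$ is a composite of three continuous maps, so it lies in $F$. Transitivity is inherited from $\Phi$ and $\Theta$, every $f$ has support $(\top,\top)$, and $f^{\Rightarrow(x,y)}\le f$ by monotonicity. The combination axiom, evaluated at $\phi$, reads
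\[
\bigl(f(\phi^{\Rightarrow x})^{\Rightarrow y}\otimes g(\phi^{\Rightarrow x})\bigr)^{\Rightarrow y}
=f(\phi^{\Rightarrow x})^{\Rightarrow y}\otimes g(\phi^{\Rightarrow x})^{\Rightarrow y},
\]
which holds in $\Theta$. So $F$ is an information algebra.

We take $F$ itself as the basis, so that only \eqref{S} remains. Let $f=f^{\Rightarrow(x,y)}$. Then $f$ takes its values in $\Theta^y$, and $f(\phi)=f(\phi^{\Rightarrow x})$. For each pair $a\in\Phi$, $b\in\Theta^y$ with $b\ll f(a)$, define
\[
s_{a,b}(\phi)=\begin{cases}b,&\text{if }a\ll\phi^{\Rightarrow x};\\ e,&\text{otherwise.}\end{cases}
\]
This map is continuous by Lemma~\ref{directed}, and it is fixed by focusing on $(x,y)$. Moreover $s_{a,b}\ll f$. Indeed, if $G\subseteq F$ is directed and $f\le\bigvee G$, then $b\le g(a)$ for some $g\in G$. Hence $b\le g(\phi)$ whenever $a\ll\phi^{\Rightarrow x}$, that is, $s_{a,b}\le g$.

By density and enlarging, the directed set $\{a:a\ll\phi^{\Rightarrow x}\}$ has supremum $\phi^{\Rightarrow x}$. Continuity of $f$ and \eqref{S} in $\Theta$ now give
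\[
f(\phi)=\bigvee_{a\ll\phi^{\Rightarrow x}}f(a)
=\bigvee_{a\ll\phi^{\Rightarrow x}}\ \bigvee_{b\in\Theta^y,\ b\ll f(a)}b
=\bigvee_{a,b}s_{a,b}(\phi).
\]
Thus $f=\bigvee s_{a,b}$, and enlarging gives \eqref{S} for $F$.
\end{proof}

\section{Labeled Continuous Information Algebras}

\begin{definition}[\cite{GL}]\label{labeled}
A labeled algebra $(\Psi,D)$ is \emph{continuous} (resp.\ \emph{compact}) if each $\Psi_x$ has a basis (resp.\ compact basis) $\Gamma_x$. It is \emph{s-continuous} (resp.\ \emph{s-compact}) if the $\Gamma_x$ can be chosen to satisfy also strong density:
\[
\phi=\bigvee\{a\in\Gamma_x:a\otimes e_\top\in\Gamma_\top,\ a\ll_x\phi\}\qquad(x\in D,\ \phi\in\Psi_x),
\]
where $\ll_x$ is the way-below relation of $\Psi_x$.
\end{definition}

In Ref.~\cite{GL} the element $a$ is written as a marginal $\psi^{\downarrow x}$. This is no restriction, since $a=a^{\downarrow x}$.

From now on $(\Phi,D)$ is domain-free, $(\Psi,D)$ is labeled, and one of them is associated with the other. The next lemma lets us treat the two cases together.

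\begin{lemma}\label{pairs}
Up to a bijection preserving labels and combination, $\Psi$ is the set of pairs $(\phi,x)$ with $\phi\in\Phi^x$.
\end{lemma}

\begin{proof}
Only the case $\Phi=\Psi/\sigma$ needs proof. Send $\psi\in\Psi_x$ to $([\psi],x)$; here $[\psi]^{\Rightarrow x}=[\psi^{\downarrow x}]=[\psi]$. This map preserves labels and combination. It is injective because equivalent elements with the same label are equal. It is surjective because a class focused on $x$ is by definition the class of an element of $\Psi_x$.
\end{proof}

We therefore identify $\Psi_x$ with $\Phi^x$.

\begin{lemma}\label{sups}
The set $\Phi^x$ contains $e$. If a nonempty $X\subseteq\Phi^x$ has a supremum in one of $\Phi$, $\Phi^x$ and $\Psi$, then it has the same supremum in all three. Consequently $\Phi^x$ is closed under $\otimes$, and $a\ll\phi$ implies $a\ll_x\phi$ for $a,\phi\in\Phi^x$.
\end{lemma}

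\begin{proof}
We have $e^{\Rightarrow x}\le e$, so $e\in\Phi^x$. By \eqref{greatest}, an upper bound $u$ of $X$ in $\Phi$ lies above the upper bound $u^{\Rightarrow x}\in\Phi^x$. Likewise an upper bound $(u,y)$ in $\Psi$ has $y\ge x$ and lies above the upper bound $(u^{\Rightarrow x},x)$. So the least upper bounds are the same. The last assertion follows by applying this to two-element sets and to directed sets.
\end{proof}

In particular it does not matter where the suprema in Definition~\ref{labeled} are taken. Since $e_\top=(e,\top)$, the map $a\mapsto a\otimes e_\top$ is the inclusion $\Phi^x\subseteq\Phi$. Labeled strong density thus reads
\begin{equation}\tag{L}\label{L}
\phi=\bigvee\{a\in\Gamma_x\cap\Gamma_\top:a\ll_x\phi\}\qquad(x\in D,\ \phi\in\Phi^x).
\end{equation}

The following theorem contains all four theorems of Section 4 of Ref.~\cite{GL}.

\begin{theorem}\label{main}
Let $D$ have a top element. Let $(\Phi,D)$ be a domain-free and $(\Psi,D)$ a labeled information algebra, one associated with the other.
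\begin{enumerate}
\item If $\Psi$ is continuous (resp.\ compact), then so is $\Phi$.
\item If $\Phi$ is s-continuous (resp.\ s-compact), then so is $\Psi$.
\item If $\Psi$ is s-compact, then so is $\Phi$.
\end{enumerate}
In particular, $\Phi$ is s-compact if and only if $\Psi$ is s-compact.
\end{theorem}

\begin{proof}
(1) Since $\Psi_\top=\Phi^\top=\Phi$, the set $\Gamma_\top$ is a basis (resp.\ compact basis) of $\Phi$.

For the other two parts, given a basis $\Gamma$ of $\Phi$ and $\phi\in\Phi^x$, Lemma~\ref{sups} gives
\[
\underbrace{\{a\in\Gamma\cap\Phi^x:a\ll\phi\}}_{A}\ \subseteq\
\underbrace{\{a\in\Gamma\cap\Phi^x:a\ll_x\phi\}}_{B}\ \subseteq\
\underbrace{\{a\in\Gamma\cap\Phi^x:a\le\phi\}}_{C}.
\]

(2) Let $\Gamma$ satisfy \eqref{S} and put $\Gamma_x=\Gamma\cap\Phi^x$. By Lemma~\ref{sups}, $\Gamma_x$ contains $e$, is closed under $\otimes$, and inherits convergency (resp.\ convergency and compactness) from $\Gamma$. Condition \eqref{S} says $\phi=\bigvee A$. Enlarging gives $\phi=\bigvee B$, which is both density for $\Gamma_x$ and \eqref{L}.

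(3) Put $\Gamma=\Gamma_\top$, a compact basis of $\Phi$. The set in \eqref{L} is contained in $C$, so enlarging gives $\phi=\bigvee C$. By Lemma~\ref{compact}, $C=A$. This is \eqref{S}.
\end{proof}

The closing remark of Section 4 of Ref.~\cite{GL} leaves open whether part (3) holds with s-continuity in place of s-compactness. It does not, for the familiar reason that an element can be finite in a sublattice without being finite in the whole lattice.

\begin{example}\label{example}
Let $\Phi=\{0,1,2,\dots\}\cup\{\infty\}$ with $\otimes=\max$, and let $D=\{\bot,\top\}$. Focusing on $\top$ is the identity. Focusing on $\bot$ fixes $\infty$ and sends every integer to $0$. Both maps are idempotent, lie below the identity and preserve maxima, so $(\Phi,D)$ is an information algebra. Let $\Psi$ be its associated labeled algebra.

Take $\Gamma_x=\Phi^x$. Both chains $\Phi^x$ are complete. In $\Phi^\bot=\{0,\infty\}$ each element is way-below itself. In $\Phi^\top$ each integer is way-below itself and $\infty$ is the supremum of the integers. Hence \eqref{L} holds and $\Psi$ is s-continuous.

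The map $[(\phi,x)]\mapsto\phi$ is a bijection $\Psi/\sigma\to\Phi$ preserving combination and focusing. In $\Phi$ we have $\infty\not\ll\infty$, so for $x=\bot$ and $\phi=\infty$ the right side of \eqref{S} is $0$, whatever the basis. Thus $\Psi/\sigma$ is not s-continuous.
\end{example}

\section{Conclusion}

Once the labeled algebra is viewed as the family of subsets $\Phi^x$ of the domain-free algebra, the correspondence of Guan and Li reduces to the inclusions $A\subseteq B\subseteq C$ and the fact that $C=A$ for a compact basis. Example~\ref{example} shows that compactness cannot be dropped from the passage back to the domain-free form. The function space theorem reduces to writing each function fixed by a focusing as a supremum of step functions that are way-below it and fixed by the same focusing.

\begin{thebibliography}{9}
\bibitem{Kohlas} J. Kohlas, \emph{Information Algebras: Generic Structures for Inference} (Springer, London, 2003).
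\bibitem{Lecture} J. Kohlas, \emph{Lecture Notes on the Algebraic Theory of Information}, University of Fribourg; cited as reported in Ref.~\cite{GL}.
\bibitem{GL} X. Guan and Y. Li, Continuity in information algebras: a survey on the relationship between two types of information algebras, arXiv:1201.0414 (2012).
\bibitem{Foundation} J. Kohlas, \emph{Algebras of Information. A New and Extended Axiomatic Foundation}, arXiv:1701.02658 (2017).
\bibitem{Scott} D. Scott, Continuous lattices, in \emph{Toposes, Algebraic Geometry and Logic}, Lecture Notes in Mathematics 274 (Springer, Berlin, 1972), pp.~97--136.
\bibitem{Domain} G. Gierz, K. H. Hofmann, K. Keimel, J. D. Lawson, M. Mislove and D. S. Scott, \emph{Continuous Lattices and Domains} (Cambridge University Press, 2003).
\end{thebibliography}

\end{document}
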